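# Semi-supervised Learning of Bayesian Network Classifiers under Modeling Error: The Price of the Variable Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlabeled data help a generative classifier when its model is correct and identifiable, and they can harm it when the model is wrong. For Bayesian networks, the standard remedy is to search for a better structure. This paper studies how many labels the search needs when the best available structure is only approximately right. Each class is modeled by its own network on $d$ binary features, with a bounded number of parents per node and table entries bounded away from zero. The graphs and tables are unknown, and the variable orderings lie in a list of $M$ candidates. We prove that $O(d\log d)$ unlabeled samples reduce the number of labels from $\Omega(d)$ to $O(\log d+\log M)$. This requires no identifiability or separation, and it tolerates a modeling error that does not shrink with $d$. We then prove a matching lower bound for $\log M$ up to nearly $\sqrt d$. In particular, with unrestricted orderings, a modeling error that tends to zero can force every learner to use nearly $\sqrt d$ labels, even if it knows the distribution of the features exactly. Finally, we show that the obstruction disappears when the model is exactly correct.

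**Keywords**

Semi-supervised learning, Bayesian network classifiers, model misspecification, structure search, variable ordering, label complexity.

## I. Introduction

The classical case for unlabeled data rests on a division of labor. Unlabeled samples reveal the components of a mixture, and a few labeled samples name them [1, 2]. This assumes that the model is correct and that the mixture is identifiable.

Cohen, Cozman, Sebe, Cirelo and Huang [3] showed what happens when the first assumption fails: maximum likelihood can converge to a worse classifier as unlabeled samples are added. They proposed searching over Bayesian network structures, guided by the error on the labeled samples. They left open whether semi-supervised learning admits finite-sample guarantees.

Such a guarantee faces three difficulties. A search ends at a model that is only approximately correct. A family containing many structures is not identifiable. And there are $2^{\Theta(d\log d)}$ sparse structures on $d$ features, so choosing among them might consume all the labels that were to be saved.

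We show that the outcome is governed by one part of the structure, the ordering of the variables. As in the multinet classifiers of [4], each class has its own network. Given the ordering, the graphs and all their parameters cost only $O(\log d)$ labels. In contrast, each bit of uncertainty about the ordering can cost a constant fraction of a label, however many unlabeled samples are available. This second cost appears only under modeling error, so an analysis that assumes a correct model cannot detect it. Table I summarizes the results.

**TABLE I.** Worst-case number of labels for a fixed accuracy, given the distribution of the features. Without unlabeled data, $\Omega(d)$ labels are needed in every case. Theorem 1 gives the exact conditions.

| Ordering | Model is correct | Model is slightly incorrect |
|---|---|---|
| Known | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Among $M\le 2^{d^{1/2-\kappa}}$ candidates | $\Theta(\log d)$ | $\Theta(\log d+\log M)$ |
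| Unrestricted | $\Theta(\log d)$ | $\Omega(d^{1/2-\kappa})$ |

Earlier finite-sample studies include imperfect parametric mixtures [5], two-component Gaussian mixtures [6], and general comparisons of learning rates [7]. Results on mixtures of graphical models rely on conditions that ensure identifiability. Examples are conditional independence with generic parameters [8], sparse separators with rank conditions [9], and a known graph of bounded degree with non-degenerate components [10]. Robust learning of a network with a known graph has been studied when a small fraction of the data is corrupted [11].

The closest predecessor of our upper bound is due to Chen, Compton, Kane and Li [12]. They show that the identity-covariance Gaussians that can occur as a heavy component of a given distribution have a small cover at every accuracy. They apply this to the semi-verified model of [13]. Our starting point, adding up the masses of maximum likelihood regions, is taken from them and from [14]. Their proof uses Gaussian isoperimetry and Sudakov's inequality. We replace these with a sequential construction that allows unknown graphs, strong dependence and any number of children per node. Using unlabeled data to build a cover and labels to select from it is a standard scheme [15]. We know of no earlier result that ties the value of unlabeled data to the variable ordering.

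Section II defines the problem and states the main theorem. Section III proves the upper bound and Section IV the lower bound. Section V treats exactly correct models, and Section VI discusses the results.

## II. How many labels does a structure search need?

The features are $\mathbf X\in\{0,1\}^d$ with $d\ge3$, and the class is $C\in\{0,1\}$. We use the values $\pm1$ where convenient. The error of a classifier $g$ is $\mathbf e(g)$, and the Bayes error is $\mathbf e_B$. There are $N_l$ labeled and $N_u$ unlabeled independent samples from the same distribution $p$. Distance between distributions means total variation distance.

Fix an integer $k\ge0$ and a number $\gamma\in(0,1/20]$. Implicit constants may depend on $k$ and $\gamma$.

*Definition 1:* Let $\sigma$ be an ordering of the features. The family $\mathcal B(\sigma)$ consists of the distributions of Bayesian networks on $\mathbf X$ in which each node has at most $k$ parents, all preceding it in $\sigma$, and all table entries lie in $[\gamma,1-\gamma]$. For a nonempty set $\Sigma$ of orderings, put $\mathcal B(\Sigma)=\bigcup_{\sigma\in\Sigma}\mathcal B(\sigma)$. The family $\mathcal P(\Sigma,\eta)$ consists of the joint distributions whose two class-conditional distributions each lie within distance $\eta$ of a member of $\mathcal B(\Sigma)$.

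The two classes may have different graphs and orderings, and their prior probabilities are arbitrary. Naive Bayes is the case $k=0$.

Let $N^*(\Sigma,\eta)$ be the least $N_l$ for which some learner, given the exact marginal $p(\mathbf X)$, attains error at most $\mathbf e_B+0.1$ with probability at least $0.9$ for every $p\in\mathcal P(\Sigma,\eta)$.

*Theorem 1:* There is $\eta_0>0$, depending only on $k$ and $\gamma$, such that the following hold.

(a) For every $\Sigma$ and every $\eta\le\eta_0$,
$$N^*(\Sigma,\eta)=O(\log d+\log|\Sigma|).$$
The learner needs only $O(d\log d)$ unlabeled samples in place of the exact marginal.

(b) Let $0<\kappa<1/2$ and $k\ge6$. Let $\gamma$ be small enough in terms of $\kappa$, and let $d$ be large. For every positive integer $M\le2^{d^{1/2-\kappa}}$ there is a set $\Sigma$ of at most $M$ orderings such that
$$N^*(\Sigma,\eta)=\Omega(\log d+\log M)\qquad\text{for all }\eta\ge d^{-\kappa/2}.$$
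In particular, for these $\eta$, allowing all orderings requires $\Omega(d^{1/2-\kappa})$ labels.

(c) $N^*(\Sigma,0)=\Theta(\log d)$ for every $\Sigma$, including the set of all orderings. □

The proof occupies the rest of the paper and is assembled in Section V-C. We use Pinsker's inequality and the following standard facts. For a class of VC dimension $V$, a sample of size $O((V+\log(1/\delta))/\varepsilon^2)$ estimates all its probabilities within $\varepsilon$, with probability $1-\delta$ [16]. A union of $m$ such classes has VC dimension $O(V+\log m)$. For Bernoulli distributions,
$$\mathrm{KL}(a\|b)\le \frac{(a-b)^2}{b(1-b)}.\tag{1}$$
For distributions $\nu,\nu'$ and an event $E$, data processing gives
$$\nu(E)\,\log\frac1{\nu'(E)}\le \mathrm{KL}(\nu\|\nu')+\log2.\tag{2}$$

Two elementary bounds set the scale of the problem.

*Proposition 1:* (a) Without unlabeled data, the accuracy above requires $\Omega(d)$ labels, even for Naive Bayes. (b) For every $\Sigma$, $N^*(\Sigma,0)\ge\log_2(0.9d)$.

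Proof. Use $\pm1$ values and equal priors.

(a) Let $d$ be large and let $\theta$ be uniform on $\{\pm1\}^d$. Take conditionally independent features with $E[X_i|C]=3C\theta_i/\sqrt d$. Hoeffding's inequality gives $\mathbf e_B\le e^{-9/2}$. Given the data, the $\theta_i$ are independent, and their means $\hat\theta_i$ satisfy
$$E\hat\theta_i^2\le2I(\theta_i;\text{data})\le18N_l/d.$$
The conditional law of a test pair $(C,\mathbf X)$ has KL divergence at most $9\sum_i\hat\theta_i^2/d$ from the uniform law. Hence the expected error is at least $1/2-9\sqrt{N_l/d}$. A successful learner has expected error below $1/4$.

(b) Let $\mathbf X$ be uniform, and let $C$ be a uniformly chosen feature $X_i$, flipped with probability $0.05$. This is a Naive Bayes model. Error at most $0.15$ implies $E[gX_i]\ge7/9$, which by Bessel's inequality holds for at most one $i$. The sampled features are independent of $i$. Given them and its own randomness, the learner has at most $2^{N_l}$ possible outputs. It therefore succeeds with probability at most $2^{N_l}/d$. □

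## III. Model is incorrect: learning with a list of orderings

We show that, for a fixed ordering, only polynomially many essentially different networks can serve as a class of one marginal distribution. We first treat general sequential models and then specialize to sparse networks.

### A. Families that fit under one marginal

*Definition 2:* Let $K\ge2$ and $n\ge2$. A finite family $\{Q_\theta\}$ of distributions on $\{0,1\}^d$ is *$(K,n)$-compatible* if any $n$ members, with repetitions allowed, satisfy
$$\sum_{\mathbf x}\max_{j\le n}Q_{\theta_j}(\mathbf x)\le K.$$

The left side is the Shtarkov sum [17]. If each member can be a class of prior at least $1/K$ under the same marginal, the family is compatible for every $n$. Keeping $n$ finite leaves room for sampling and modeling error.

Write $Q(\mathbf x_{\le i})$ for the probability of the first $i$ coordinates.

*Lemma 1:* Let $\mu$ be a prior on a $(K,n)$-compatible family. There is a distribution $P$ such that the sets
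$$U_\theta=\{\mathbf x: Q_\theta(\mathbf x_{\le i})>4KP(\mathbf x_{\le i})\text{ for some }i\}$$
satisfy $\sum_\theta\mu(\theta)Q_\theta(U_\theta)\le4K/n$.

Proof. Draw $\theta_1,\dots,\theta_n$ independently from $\mu$, and put $Y(\mathbf x)=\max_{j<n}Q_{\theta_j}(\mathbf x)$. Let $P$ be proportional to $EY$, so that $EY\le KP$.

If $Q_\theta(\mathbf x)>2KP(\mathbf x)$, then $Y(\mathbf x)<Q_\theta(\mathbf x)$ with probability at least $1/2$, by Markov's inequality. At most one index is a strict maximizer, so symmetry gives
$$\sum_\theta\mu(\theta)\,Q_\theta\{Q_\theta>2KP\}\le2\sum_{\mathbf x}E\big[Q_{\theta_n}(\mathbf x)\,1\{Q_{\theta_n}(\mathbf x)>Y(\mathbf x)\}\big]\le\frac{2K}n.$$
Splitting $U_\theta$ according to the shortest offending prefix gives $4KP(U_\theta)\le Q_\theta(U_\theta)$. Therefore
$$Q_\theta(U_\theta)\le2KP(U_\theta)+Q_\theta\{Q_\theta>2KP\}\le\tfrac12Q_\theta(U_\theta)+Q_\theta\{Q_\theta>2KP\}.$$
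Averaging over $\theta$ proves the lemma. □

The next lemma builds an artificial sample that exaggerates the deviation of $Q_\theta$ from a common predictor. Compatibility forces the total deviation to be small. For $\beta\ge1$, take Huber's clipping function [18] and its associated loss,
$$\psi(u)=\max(-1,\min(1,\beta u)),\qquad h(u)=u\psi(u)=\min(\beta u^2,|u|).$$
For $|u|,|v|\le1$,
$$|u|\le|\psi(u)|,\quad u^2\le h(u)\le1,\quad\psi(u)^2\le\beta h(u),\quad h(u-v)\le4h(u)+4h(v).\tag{3}$$
Put $a_i^\theta(\mathbf x)=Q_\theta(X_i=1|\mathbf x_{<i})$.

*Lemma 2:* For every $\alpha\in(0,1)$ there is $c=c(\alpha,\gamma)$ with the following property. Let $S=c\log K$ and $\log n\ge c\beta S$. Let $\mu$ be a prior on a $(K,n)$-compatible family with all $a_i^\theta\in[\gamma,1-\gamma]$. Then there is a joint law of $(\theta,\mathbf X)$, with $\theta\sim\mu$, for which the functions
$$m_i(\mathbf x)=\Pr(X_i=1|\mathbf x_{<i}),\qquad H(\theta,\mathbf x)=\sum_ih\big(a_i^\theta(\mathbf x)-m_i(\mathbf x)\big)$$
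satisfy
$$m_i\in[\gamma,1-\gamma],\qquad I(\theta;\mathbf X)\le8\beta S/\gamma,\qquad\Pr\big(H(\theta,\mathbf X)\ge S\big)\le\alpha.$$

Proof. We may assume $S\ge1$. Generate the coordinates in order, and write $\Delta_i=a_i^\theta-m_i$. Call $\theta$ *active* at step $i$ if $\sum_{j<i}h(\Delta_j)<S$. Put $\varphi(u)=u+\gamma\psi(u)/2$. Given $\mathbf x_{<i}$, choose $m_i\in[\gamma,1-\gamma]$ such that
$$\sum_{\theta\text{ active}}\Pr(\theta|\mathbf x_{<i})\,\varphi(a_i^\theta-m_i)=0.\tag{4}$$
A solution exists because the sum is continuous in $m_i$, nonnegative at $\gamma$ and nonpositive at $1-\gamma$.

If $\theta$ is active, let $X_i=1$ with probability
$$m_i+\varphi(\Delta_i)=a_i^\theta+\gamma\psi(\Delta_i)/2\in(0,1).$$
Otherwise let $X_i=1$ with probability $m_i$. By (4), $\Pr(X_i=1|\mathbf x_{<i})=m_i$. Let $R$ be the marginal law of $\mathbf X$, and let $\tau$ be the last active step. Then $\sum_{i\le\tau}h(\Delta_i)\le2S$, and this sum is at least $S$ whenever $H\ge S$.

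By the chain rule, (1) and (3),
$$I(\theta;\mathbf X)\le E\sum_{i\le\tau}\frac{2\varphi(\Delta_i)^2}\gamma\le\frac{4\beta}\gamma E\sum_{i\le\tau}h(\Delta_i)\le\frac{8\beta S}\gamma.$$

It remains to bound $\Pr(H\ge S)$. Consider
$$\Lambda=\log\frac{Q_\theta(\mathbf X_{\le\tau})}{R(\mathbf X_{\le\tau})}.$$
Its increment at an active step has absolute value at most $|\Delta_i|/\gamma$. Given $\theta$ and the past, the increment has mean
$$\mathrm{KL}(a_i^\theta\|m_i)+\frac\gamma2\psi(\Delta_i)\big(\operatorname{logit}a_i^\theta-\operatorname{logit}m_i\big)\ge2\gamma h(\Delta_i),$$
because the derivative of the logit is at least $4$. The centered increments form a martingale with variance at most $2S/\gamma^2$. Chebyshev's inequality gives
$$\Pr(H\ge S,\ \Lambda<\gamma S)\le\frac2{\gamma^4S}.$$

Take $P$ from Lemma 1. If $\Lambda\ge\gamma S$, then either
$$\frac{P(\mathbf X_{\le\tau})}{R(\mathbf X_{\le\tau})}\ge\frac{e^{\gamma S}}{4K}\qquad\text{or}\qquad Q_\theta(\mathbf X_{\le\tau})>4KP(\mathbf X_{\le\tau}).$$
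Under $R$, the sequence $P(\mathbf X_{\le i})/R(\mathbf X_{\le i})$ is a nonnegative martingale with mean one. By the maximal inequality, the first event has probability at most $4Ke^{-\gamma S}$.

For the second event, modify the experiment by using $a_i^\theta$ at all steps after $\tau$. Call the resulting joint law $\nu$. The event keeps its probability, and it implies $\mathbf X\in U_\theta$. Put $\nu'(\theta,\mathbf x)=\mu(\theta)Q_\theta(\mathbf x)$. By (1) and (3),
$$\mathrm{KL}(\nu\|\nu')\le E\sum_{i\le\tau}\psi(\Delta_i)^2\le2\beta S.$$
Applying (2) and Lemma 1, and adding the three bounds, we obtain
$$\Pr(H\ge S)\le\frac2{\gamma^4S}+4Ke^{-\gamma S}+\frac{2\beta S+\log2}{\log(n/4K)}.$$
This is at most $\alpha$ when $c$ is large. □

### B. Counting networks with a common ordering

Lemma 2 controls the tables of a network along one sample. For sparse networks, $O(\log d)$ samples visit every table entry often enough to control them all.

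*Theorem 2:* There is a constant $c_1$ with the following property. Let $0<\varepsilon\le1/2$, $\omega=\varepsilon^{-2}\log^2K$ and $\log n\ge c_1\omega$. If $\mathcal F\subset\mathcal B(\sigma)$ is $(K,n)$-compatible and its members are at pairwise distance greater than $\varepsilon$, then
$$\log|\mathcal F|=O(\omega\log d).$$

Proof. Number the features according to $\sigma$, and fix a network for each member of $\mathcal F$. Put $\rho=\gamma^{2k}$ and $\alpha=\rho/32$. Take $S$ from Lemma 2, and set
$$S'=32S/\rho,\qquad\beta=5S'/(\gamma\varepsilon^2).$$
Then $\beta S'=O(\omega)$, and Lemma 2 applies if $c_1$ is large.

Draw $\theta$ uniformly from $\mathcal F$. Run the experiment of Lemma 2 a total of $L$ times with this same $\theta$, each time taking as prior the posterior given the earlier runs. By the chain rule, the transcript carries information $I\le8L\beta S/\gamma$ about $\theta$.

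A *pattern* is an assignment of values to at most $2k$ features. There are at most $(2d+1)^{2k}$ patterns. Since $m_i\in[\gamma,1-\gamma]$, each run matches a given pattern with probability at least $\rho$, conditionally on the earlier runs. By the Chernoff bound, the pattern occurs in fewer than $\rho L/2$ runs with probability at most $e^{-\rho L/8}$. Choose $L=O(\log d)$ so that, with probability at least $3/4$, every pattern occurs in at least $\rho L/2$ runs.

Say that a run *fails* for $\theta'$ if its value of $H(\theta',\mathbf X)$ is at least $S$. If the pattern condition holds, let $\mathcal G$ be the set of $\theta'$ for which at most $\rho L/8$ runs fail. Otherwise let $\mathcal G$ be empty. The set $\mathcal G$ is determined by the transcript. Markov's inequality gives $\Pr(\theta\in\mathcal G)\ge1/2$.

We now bound $|\mathcal G|$. For $\theta',\theta''\in\mathcal G$, put
$$D_i(\theta',\theta'')=\max_{\mathbf x}|a_i^{\theta'}(\mathbf x)-a_i^{\theta''}(\mathbf x)|.$$
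The difference depends on at most $2k$ features. Its maximum is therefore attained in at least $\rho L/4$ runs that fail for neither network. In each run that fails for neither, (3) gives $\sum_ih(a_i^{\theta'}-a_i^{\theta''})\le8S$. Summing over these runs,
$$\sum_ih\big(D_i(\theta',\theta'')\big)\le S'.\tag{5}$$

Fix $\theta_0\in\mathcal G$, and put $J(\theta')=\{i:D_i(\theta',\theta_0)>1/\beta\}$. By (5),
$$|J(\theta')|\le\beta S',\qquad\sum_{i\notin J(\theta')}D_i(\theta',\theta_0)^2\le S'/\beta.$$
The *signature* of $\theta'$ records $J(\theta')$, the parents of these nodes, and their tables rounded down to multiples of $1/\beta$. Two members with the same signature satisfy
$$\sum_iD_i^2\le4S'/\beta+\beta S'/\beta^2=5S'/\beta.$$
By (1), the chain rule and Pinsker's inequality, their squared distance is at most $5S'/(\gamma\beta)=\varepsilon^2$. Distinct members therefore have distinct signatures. Counting signatures gives $|\mathcal G|\le G$ for a nonrandom $G$ with
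$$\log G=O\big(\min(d,\beta S')\log(d\beta)\big)=O(\beta S'\log d).$$
The last step uses $d\log\beta\le\beta\log d$ when $\beta\ge d\ge3$.

If $\theta$ were independent of the transcript, it would lie in $\mathcal G$ with probability at most $G/|\mathcal F|$. Hence (2) yields
$$\log|\mathcal F|\le\log G+2I+2\log2=O(\omega\log d).\qquad\square$$

### C. Structure search with finite samples

The procedure in Figure 1 uses the unlabeled samples to discard networks. Like the search in [3], it makes the final choice by classification error. Its inputs are an accuracy $\varepsilon\le1/2$, a class $\mathcal H$ of classifiers with VC dimension $V$, and a fallback classifier $g_0$. The fallback may be a supervised classifier trained on separate data.

Put $K=1+1/\varepsilon$, $\omega=\varepsilon^{-2}\log^2K$ and $n=\lceil e^{c_1\omega}\rceil$, enlarging $c_1$ if necessary so that $n\ge1/\varepsilon$. Put $\eta_1=1/(3n)$.

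Let $\mathcal N\subset\mathcal B(\Sigma)$ consist of the networks whose table entries lie on a grid of mesh at most $\eta_1/d$. Every member of $\mathcal B(\Sigma)$ is within $\eta_1$ of $\mathcal N$, and we can take $\log|\mathcal N|=O(d\log(dn))$. Each $n$-tuple from $\mathcal N$ partitions the sample space according to the first index that maximizes $Q_j(\mathbf x)$. Let $\mathcal A$ be the collection of all cells of these partitions. Let $\hat P$ be the empirical distribution of the unlabeled samples.

> **Procedure Screen and Select**
>
> 1. Keep those $Q\in\mathcal N$ for which $Q(A)\le\hat P(A)/\varepsilon+1/n$ for every $A\in\mathcal A$.
> 2. Among them, choose a maximal subset with pairwise distances greater than $\varepsilon$.
> 3. For each chosen $Q$ and each $\hat\pi\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$, list a classifier $g\in\mathcal H$ that minimizes $\hat P(g=1)-2\hat\pi Q(g=1)$. Also list $g_0$ and the constant classifier $0$.
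> 4. Return the listed classifier $\hat g$ with the fewest errors on the labeled samples.

Fig. 1. Structure search with labeled and unlabeled data.

*Theorem 3:* There is a constant $c_2$ such that, if
$$N_u\ge e^{c_2\omega}\Big(d\log d+V+\log\frac1\delta\Big),\qquad N_l\ge\frac{c_2}{\varepsilon^2}\Big(\omega\log d+\log|\Sigma|+\log\frac1\delta\Big),$$
then the following hold with probability at least $1-\delta$.

(a) Whatever the distribution, $\mathbf e(\hat g)\le\mathbf e(g_0)+2\varepsilon$.

(b) If $p(\mathbf X|C=1)$ is within $\eta_1$ of $\mathcal B(\Sigma)$, then $\mathbf e(\hat g)\le\min_{g\in\mathcal H}\mathbf e(g)+16\varepsilon$. No assumption is made about the other class.

Proof. Let $Q_1,\dots,Q_n$ survive step 1, and let $A_1,\dots,A_n$ be their cells. Then
$$\sum_{\mathbf x}\max_jQ_j(\mathbf x)=\sum_jQ_j(A_j)\le1/\varepsilon+1=K.$$
The survivors are thus compatible for every unlabeled sample. Applying Theorem 2 to each ordering shows that the logarithm of the list size is at most $\log|\Sigma|+O(\omega\log d)$. The list is independent of the labeled samples. By Hoeffding's inequality, with probability $1-\delta/2$, the error of $\hat g$ is within $2\varepsilon$ of the best listed error. This proves (a).

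For (b), write $\pi=p(C=1)$, $p_1=p(\mathbf X|C=1)$ and $P=p(\mathbf X)$. If $\pi<\varepsilon$, the constant classifier has error below $\varepsilon$ and we are done. Otherwise $p_1\le P/\varepsilon$.

Since $|\mathcal A|\le n|\mathcal N|^n$, the bound on $N_u$ ensures the following with probability $1-\delta/2$: the distributions $\hat P$ and $P$ differ by at most $\varepsilon\eta_1$ on $\mathcal A$, and by at most $\varepsilon$ on the sets $\{g=1\}$ with $g\in\mathcal H$.

Take $Q^*\in\mathcal N$ within $2\eta_1$ of $p_1$. For every $A\in\mathcal A$,
$$Q^*(A)\le P(A)/\varepsilon+2\eta_1\le\hat P(A)/\varepsilon+3\eta_1.$$
So $Q^*$ survives, and some chosen $Q$ is within $2\varepsilon$ of $p_1$. We now use the identity, familiar from learning with positive and unlabeled data [19],
$$\mathbf e(g)-\pi=P(g=1)-2\pi p_1(g=1).$$
For this $Q$ and $|\hat\pi-\pi|\le\varepsilon$, the objective in step 3 differs from $\mathbf e(g)-\pi$ by at most $7\varepsilon$ throughout $\mathcal H$. Its minimizer is within $14\varepsilon$ of the best error in $\mathcal H$, and step 4 adds at most $2\varepsilon$. □

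In Examples 1 and 2 of [3], the model is right for one class and wrong for the other, and unlabeled data harm maximum likelihood. Theorem 3(b) shows that, for the networks considered here, this kind of error still permits an exponential saving in labels. The term $\varepsilon^{-4}\log d$ in the label bound is also necessary.

*Proposition 2:* Let $\varepsilon\le1/400$ and $s=\lfloor(40\varepsilon)^{-2}\rfloor$, and let $d\ge s^2$ exceed an absolute constant. Suppose that the marginal is uniform, one class has independent features, and the Bayes rule is linear. Attaining error $\mathbf e_B+\varepsilon$ with probability $1/2$ on all such problems requires $\Omega(\varepsilon^{-4}\log d)$ labels.

Proof. Use $\pm1$ values. For a uniformly random $s$-element set $J$ of features, put
$$v(\mathbf x)=\prod_{i\in J}\Big(1+\frac{x_i}{2s}\Big)-1,\qquad p(C,\mathbf x)=2^{-d-1}\big(1+Cv(\mathbf x)\big).$$
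Here $|v|<1$, and the stated conditions hold. The linear part $v_1=\sum_{i\in J}x_i/(2s)$ satisfies $\|v-v_1\|_2\le1/(4s)$. Khintchine's inequality gives $\|v_1\|_1\ge\sqrt{s/2}/(2s)$.

A successful classifier has $E[gv]\ge\|v\|_1-2\varepsilon$. Its coefficients $g_i=E[gX_i]$ therefore satisfy
$$\sum_{i\in J}g_i\ge\sqrt{s/2}-1-4s\varepsilon\ge\sqrt s/2.$$
Put $U=\{i:g_i\ge1/(4\sqrt s)\}$. Since $\sum_ig_i^2\le1$, we have $|U|\le16s$, and Cauchy–Schwarz gives $|U\cap J|\ge s/16$. If $J$ were independent of $U$, this would have probability at most $2^s(16s/d)^{s/16}=e^{-\Omega(s\log d)}$. The labeled samples carry information at most $N_lEv^2\le N_l/(2s)$ about $J$. By (2), $N_l=\Omega(s^2\log d)$. □

## IV. Model is incorrect: the cost of an unknown ordering

The term $\log|\Sigma|$ in Theorem 3 comes from a union bound. We now show that it cannot be removed. The following example, which uses deterministic tables, explains the goal.

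*Example 1:* Let $Z$ be a uniform address in $\{1,\dots,m\}$, written in binary. Let deterministic gates compute $W_j=1\{Z=j\}$, and put $Y_j=W_j\cdot(C\oplus b_j)$ for an unknown $b\in\{0,1\}^m$. With equal priors, the marginal does not depend on $b$. A labeled sample reveals only $b_Z$, so $\Omega(m)$ labels are needed. □

With noisy tables, $Y_j$ also reveals $b_j$ when it is not addressed, and Theorem 3 shows that no construction with a fixed ordering avoids such leakage. We will instead store $b_j$ in the *direction* in which a group of variables is generated.

### A. A module that can be generated in two directions

Put $\lambda=10^{-7}$ and assume $\gamma\le\lambda/16$. Take a complete binary tree of depth $D\ge1$. Each node $v$ carries a spin $s_v\in\{\pm1\}$, and each edge $e$ carries a switch $w_e\in\{0,1\}$. For $t=0,\dots,T$, put $u_t=0.99(2t/T-1)$ and
$$\mu_t(\mathbf s)=\frac{1+u_ts_{\rm root}}2\prod_{e=\{v,v'\}}\frac{1+0.99\,w_es_vs_{v'}}2.$$
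Given the switches, each $\mu_t$ is a tree network. Only the bias of the root changes with $t$.

Let $G_t$ be the transition kernel that resamples each non-leaf spin once, in a fixed order, from its conditional distribution under $\mu_t$. The leaves are never resampled. Let $G_t^*$ make the same updates in the reverse order. Each single update satisfies detailed balance, so
$$\mu_t(\mathbf s)G_t(\mathbf s,\mathbf s')=\mu_t(\mathbf s')G_t^*(\mathbf s',\mathbf s).\tag{6}$$

The variables of the module are the spins of a trajectory $\mathbf s^0,\dots,\mathbf s^T$, with the common leaves counted once. Its forward and backward laws are
$$\Phi^0_w=\mu_0(\mathbf s^0)\prod_{t=1}^TG_t(\mathbf s^{t-1},\mathbf s^t),\qquad\Phi^1_w=\mu_T(\mathbf s^T)\prod_{t=1}^TG_t^*(\mathbf s^t,\mathbf s^{t-1}).$$
Both are Bayesian networks on the same variables. The parents of a resampled spin are the current versions of at most three neighbors, together with at most three switches. Every table entry is at least $1/(1+199^3)\ge\lambda$.

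Let $r_t$ be the root spin of $\mathbf s^t$. By (6), the ratio of the two laws telescopes:
$$\frac{\Phi^1_w}{\Phi^0_w}=\prod_{t=0}^{T-1}\frac{\mu_{t+1}(\mathbf s^t)}{\mu_t(\mathbf s^t)}=\prod_{t=0}^{T-1}\frac{1+u_{t+1}r_t}{1+u_tr_t}.\tag{7}$$
This is the forward–backward identity of Crooks [20], which also underlies annealed importance sampling [21]. The switches determine whether the direction can be detected.

*Lemma 3:* Let the switches be independent with common mean $\bar w$.

(a) If $\bar w\le2\gamma$, then $E_w\,\mathrm{KL}(\Phi^0_w\|\Phi^1_w)\le c_0\big(1/T+(4\gamma)^D\big)$ for an absolute constant $c_0\ge1$.

(b) If $\bar w\ge1-2\gamma$, the sign of the sum of the leaves identifies the direction with error at most $0.05$ under either law.

Proof. (a) The logarithm of each factor in (7) has absolute value at most $200/T$. Let $\epsilon_t$ be the distance between the laws of $r_t$ in the two directions. Then
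$$\mathrm{KL}(\Phi^0_w\|\Phi^1_w)+\mathrm{KL}(\Phi^1_w\|\Phi^0_w)=\sum_{t<T}(E_{\Phi^1_w}-E_{\Phi^0_w})\log\frac{1+u_{t+1}r_t}{1+u_tr_t}\le400\max_t\epsilon_t.\tag{8}$$

Consider the cluster of nodes joined to the root by edges with $w_e=1$. Suppose that it has $z$ nodes and contains no leaf. Its spins then evolve independently of the others. A sweep moves any configuration of the cluster to any other with probability at least $\lambda^z$. Thus $G_t$ and $G_t^*$ contract distances on the cluster by a factor of at most $1-\lambda^z$, and both preserve its marginal under $\mu_t$.

Consecutive distributions $\mu_t$ are within $1/T$ of each other. In either direction, the distance from the law of the cluster to the current $\mu_t$ therefore starts at zero and obeys
$$\text{new distance}\le(1-\lambda^z)\cdot\text{old distance}+1/T.$$
It never exceeds $\lambda^{-z}/T$. Hence $\epsilon_t\le2\lambda^{-z}/T$ for all $t$.

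There are at most $4^z$ subtrees with $z$ nodes that contain the root. The cluster therefore has size $z$ with probability at most $4^z(2\gamma)^{z-1}$, and
$$\sum_{z\ge1}4^z(2\gamma)^{z-1}\lambda^{-z}\le8/\lambda.$$
The cluster contains a leaf with probability at most $(4\gamma)^D$, and in that case we use $\epsilon_t\le1$. Averaging (8) proves (a).

(b) We use the second moment argument of Kesten and Stigum [22]. The leaves have their law under $\mu_0$ in the forward direction and under $\mu_T$ in the backward direction. After averaging over the switches, these are tree networks with edge correlation $\xi=0.99\bar w\ge0.98$.

The sum of the spins at level $l$, divided by $(2\xi)^l$, is a martingale that starts at the root spin. Its $l$th increment has variance $(1-\xi^2)(2\xi^2)^{-l}$. Given the root, the total variance is at most
$$\frac{1-\xi^2}{2\xi^2-1}<0.044.$$
By Chebyshev's inequality, the sum of the leaves has the sign of the root with probability above $0.956$. The root equals $-1$ under $\mu_0$, and $+1$ under $\mu_T$, with probability $0.995$. □

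### B. Many classifiers with the same marginal

*Theorem 4:* Let $0<\kappa<1/2$, $k\ge6$ and $\gamma\le\min(\lambda/16,\,2^{-2-2/\kappa})$, and let $d$ be large. Let $m$ be a power of two with $2\le m\le d^{1/2-\kappa}$. There are a set $\Sigma$ of at most $2^m$ orderings and distributions $p_b\in\mathcal P(\Sigma,d^{-\kappa/2})$, indexed by $b\in\{0,1\}^m$, such that:

- all $p_b$ have the same marginal and have Bayes error at most $0.05$;
- every learner with at most $m/10$ labels has expected error at least $0.45$ on some $p_b$, even if it is given the marginal.

Proof. Put $T=\lceil c_0md^\kappa\rceil$, and let $D$ be the least integer with $(4\gamma)^D\le1/T$. The network begins with $\log_2m$ fair bits, which form an address $Z$. It contains $m$ modules.

Each switch of module $j$ is the output of its own noisy formula for $1\{Z=j\}$, built as in von Neumann [23]. A bottom node tests one address bit. A higher node has six parents, namely three independent copies of the formula for each half of its bits. It computes the AND of the two majorities. Tests are repeated if needed to make their number a power of two. Every node flips its output with probability $\gamma$.

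Given $Z$, the error probabilities at successive levels satisfy $e_{l+1}\le\gamma+6e_l^2$, so they stay below $2\gamma$. Each formula has $O(\log^3m)$ nodes. Given $Z$, the switches are independent. Lemma 3(b) applies to module $Z$, and Lemma 3(a) to all the others.

Since $2^D\le2T^{\kappa/2}$ and $T=O(\sqrt d)$, the number of variables is
$$O(mT2^D)=O(d^{1-3\kappa/4}).$$
For large $d$ this is at most $d$, and we add independent fair bits to reach $d$ features.

Let $Q_b$ be the network in which module $j$ has law $\Phi^{b_j}$. Choose a topological ordering for each $Q_b$, and let $\Sigma$ be the set of these orderings. Then $Q_b\in\mathcal B(\Sigma)$.

Define $\tilde Q_b$ in the same way, except that every module other than the addressed one runs forward. By the chain rule and Lemma 3(a),
$$\mathrm{KL}(\tilde Q_b\|Q_b)\le2c_0m/T\le2d^{-\kappa}.$$
So $\tilde Q_b$ is within $d^{-\kappa/2}$ of $Q_b$. Let $p_b$ have equal priors, with $\tilde Q_b$ for class $0$ and $\tilde Q_{\bar b}$ for class $1$, where $\bar b$ is the complement of $b$.

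Under $p_b$, the addressed module runs in direction $C\oplus b_Z$. With $C$ hidden, this direction is a fair bit, so the marginal does not depend on $b$. A classifier that knows $b$ recovers $C$ with error at most $0.05$, by Lemma 3(b).

Finally, let $b$ be uniform. A labeled sample with address $j$ depends on $b$ only through $b_j$. Suppose that the address of a test point occurs in no labeled sample. Then $b_Z$ is still uniform given the training data, and so the test label is uniform given the test features and the training data. This happens with probability at least $1-N_l/m$. The expected error, averaged over $b$, is thus at least $(1-N_l/m)/2\ge0.45$. □

By (7), the functions $\log Q_b$ differ only in terms that involve a single feature. Hence the lower bound holds even for a learner that is told every interaction term of the networks.

## V. Model is correct

We now show that the modeling error in Theorem 4 is essential. The key step is that exponentials of sufficiently different low-degree polynomials are linearly independent. This is a higher-degree analogue of Dedekind's lemma on characters.

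### A. An independence lemma

Let $\mathbb K$ be a field and $\Gamma$ a torsion-free subgroup of $\mathbb K^\times$. A *$\Gamma$-product of degree at most $r$* is a function on the finite subsets $A$ of a countably infinite index set, of the form
$$F(A)=\prod_{S\subset A,\ 1\le|S|\le r}c_S,\qquad c_S\in\Gamma.$$
Two functions have the same *germ* if they agree on all $A$ that avoid some fixed finite set. Germs form a $\mathbb K$-algebra under pointwise operations. The germs of $\Gamma$-products of degree at most $r$ form a torsion-free group $\mathcal G_r$.

Given disjoint finite blocks $S_1,S_2,\dots$, the function $A\mapsto F(\bigcup_{i\in A}S_i)$ is again a product of no larger degree. We call this *passing to blocks*.

*Lemma 4:* For all $\mathbb K$, $\Gamma$ and $r\ge1$, the elements of $\mathcal G_r$ are linearly independent over $\mathbb K$. Their span is therefore the group algebra of a torsion-free abelian group, which is an integral domain.

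Proof. We use induction on $r$, for all fields and groups at once. Suppose that $\sum_{j=1}^s\lambda_jF_j=0$, with distinct germs and nonzero coefficients. Necessarily $s\ge2$. After deleting finitely many indices, the relation holds on every $A$.

For $r=1$, take a shortest relation and an index $i$ with $F_1(\{i\})\ne F_2(\{i\})$. Evaluating at $A\cup\{i\}$ and at $A$ gives a shorter nontrivial relation between germs,
$$\sum_j\lambda_j\big(F_j(\{i\})-F_1(\{i\})\big)F_j=0,$$
which is a contradiction.

Let $r\ge2$. For each finite set $S$, let $D_{S,j}\in\mathcal G_{r-1}$ be the germ of
$$A\mapsto\frac{F_j(A\cup S)}{F_j(A)F_j(S)}.$$
Evaluating the relation at $A\cup S$ gives $\sum_jF_j(S)D_{S,j}\cdot\lambda_jF_j=0$. Each $\lambda_jF_j$ is a unit in the algebra of germs. Multiplying by adjugate matrices shows that all $s\times s$ minors of the matrix $\big(F_j(S)D_{S,j}\big)_{S,j}$ vanish.

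By induction, the entries lie in the domain $\mathbb K[\mathcal G_{r-1}]$. So there are $\nu_j$ in this domain, not all zero, such that $\sum_j\nu_jF_j(S)D_{S,j}=0$ for every $S$. After renumbering and multiplying by a group element, we may assume that the coefficient $\nu_1[1]$ of the identity is nonzero. Put $H_j=F_j/F_1$ and $E_j(S)=D_{S,j}/D_{S,1}$. Then
$$\sum_j\nu_jH_j(S)E_j(S)=0\quad\text{for every }S.\tag{9}$$

As a function of $S$, each $E_j$ is a $\mathcal G_{r-1}$-product of degree at most $r-1$. This is because $D_{S,j}$ involves only coefficients whose index sets meet both $A$ and $S$. Let $J$ be the set of $j$ for which $S\mapsto E_j(S)$ has trivial germ. It contains $1$. After deleting finitely many more indices, $E_j(S)=1$ for all $S$ and all $j\in J$.

Take the coefficient of the identity in (9). An index $j\notin J$ contributes only if $E_j(S)^{-1}$ lies in the support of $\nu_j$. Hence, in the fraction field $\mathbb K'$ of $\mathbb K[\mathcal G_{r-1}]$,
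$$\Big(\sum_{j\in J}\nu_j[1]H_j(S)\Big)\prod_{j\notin J}\ \prod_{y\in\operatorname{supp}\nu_j}\big(E_j(S)-y^{-1}\big)=0\quad\text{for every }S.\tag{10}$$

For $j\in J$ and any fixed $S$, we have $H_j(A\cup S)=H_j(A)H_j(S)$ whenever $A$ avoids a certain finite set. Choose disjoint blocks one after another, each avoiding these finite sets for all unions $S$ of earlier blocks. Then every $H_j$ with $j\in J$ is multiplicative on unions of blocks.

A function with nontrivial germ differs from $1$ on some set that avoids any given finite set. By taking the functions in turn, we can therefore also make each $H_j/H_l$ with $j\ne l$, and each $E_j$ with $j\notin J$, differ from $1$ on infinitely many blocks.

Pass to these blocks. The $H_j$ with $j\in J$ now have degree at most one and distinct germs. The $E_j$ with $j\notin J$ have degree at most $r-1$ and nontrivial germs. All take values in the torsion-free group $\Gamma\times\mathcal G_{r-1}\subset\mathbb K'^\times$. By the induction hypothesis over $\mathbb K'$, the factors in (10) have nonzero germs in an integral domain. This contradicts (10). □

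*Lemma 5:* For all $r$ and $s$ there is $t$ with the following property. Let $f_1,\dots,f_s$ be real multilinear polynomials of degree at most $r$ on a cube $\{0,1\}^{d'}$. Suppose that each difference $f_j-f_l$ with $j\ne l$ has $t$ nonconstant monomials on pairwise disjoint sets of variables. Then $e^{f_1},\dots,e^{f_s}$ are linearly independent.

Proof. Suppose that there is a counterexample for every $t$. Write its relation as $\sum_j\lambda_je^{f_j-f_j(0)}=0$, with $\max_j|\lambda_j|=1$.

Each nonconstant monomial of $f_j-f_l$ contains a minimal such monomial. Setting exactly the variables of that minimal monomial to one changes the value of $f_j-f_l$ from its value at $0$. Cycling through the pairs $(j,l)$ in a fixed order, we can greedily choose at least $t/r$ disjoint blocks of this kind. On unions of these blocks, the functions $e^{f_j-f_j(0)}$ are products of degree at most $r$ with positive coefficients.

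Take the ultraproduct of all these coefficients, and of the $\lambda_j$, along a nonprincipal ultrafilter on $t$. Let $\mathbb K$ be the resulting ultrapower of $\mathbb R$, and let $\Gamma$ be its group of positive elements. We obtain $\Gamma$-products $F_j$ that satisfy a nontrivial linear relation on every finite set. Any two differ on infinitely many singletons, so their germs are distinct. This contradicts Lemma 4. □

### B. Logarithmically many labels for arbitrary orderings

*Theorem 5:* Suppose that both class-conditional distributions are strictly positive Bayesian networks with at most $k$ parents per node, in arbitrary orderings. Given the marginal, a learner attains error $\mathbf e_B+\varepsilon$ with probability $1-\delta$ from
$$O\Big(\frac{\log d+\log(1/\delta)}{\varepsilon^2}\Big)$$
labels. The constant depends only on $k$.

Proof. The learner picks any joint distribution $p'$ of the same kind that has the given marginal and positive class priors. If a true prior is zero, the Bayes rule is constant and belongs to the class constructed below. Otherwise, the logarithms of the four functions $p(0,\cdot)$, $p(1,\cdot)$, $p'(0,\cdot)$ and $p'(1,\cdot)$ are polynomials of degree at most $k+1$. Choose $t$ so that Lemma 5 holds for $r=k+1$ and all $s\le4$.

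We build a decision tree by the degree reduction argument of Nisan and Smolensky (see [24]). Suppose that, on the current subcube, one of the six differences is nonconstant but has fewer than $t$ disjoint monomials of its top degree. Query all variables in a maximal disjoint family of these monomials. They meet every top-degree monomial, so the degree of that difference drops on every branch. No degree increases. The process therefore stops at depth at most $6(k+1)^2t$.

On a leaf, group the four functions by proportionality. By Lemma 5, representatives of the groups are linearly independent. The identity
$$p(0,\cdot)+p(1,\cdot)-p'(0,\cdot)-p'(1,\cdot)=0$$
must thus hold separately within each group. By positivity, each of $p(0,\cdot)$ and $p(1,\cdot)$ is proportional on the leaf to $p'(0,\cdot)$ or to $p'(1,\cdot)$.

On each leaf, then, a Bayes rule is either constant or thresholds the known ratio $p'(1,\mathbf x)/p'(0,\mathbf x)$, from above or from below. There are $d^{O(1)}$ trees of the stated depth, and the rules of this form for one tree have bounded VC dimension. Their union has VC dimension $O(\log d)$ and contains a Bayes rule. Minimizing the labeled error over this union proves the theorem. □

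### C. Short summary

Theorem 1 now follows from the preceding results.

- For part (a), let $\mathcal H$ consist of the Bayes rules of all models with two positive networks having at most $k$ parents per node. For each of the $d^{O(d)}$ pairs of graphs, these rules threshold functions in a linear space of dimension $O(d)$. Hence $V=O(d\log d)$. If both classes are within $\eta_1$ of the model, $\mathcal H$ contains a classifier with error at most $\mathbf e_B+2\eta_1$. Apply Theorem 3 with $\varepsilon=1/200$ and $\delta=0.1$, and put $\eta_0=\eta_1$.
- For part (b), Proposition 1(b) gives the term $\log d$. If $M\ge4$, apply Theorem 4 with $m$ the largest power of two not exceeding $\log_2M$. A successful learner would have expected error at most $0.25$, so it needs more than $m/10$ labels.
- Part (c) is Theorem 5 together with Proposition 1(b). □

## VI. Summary and Discussion

The paper makes three contributions.

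1. It gives a finite-sample guarantee for semi-supervised structure search under modeling error. With a known ordering and a fixed accuracy, a nearly linear number of unlabeled samples reduces the number of labels from linear to logarithmic. When the assumptions fail, the procedure still nearly matches a fallback classifier.
2. It shows that the ordering is the part of the structure that costs labels. With $M$ candidate orderings, the worst-case number of labels is $\Theta(\log d+\log M)$, for $\log M$ up to nearly $\sqrt d$.
3. It shows that this cost is a failure of robustness. With unrestricted orderings, the number of labels jumps from logarithmic to polynomial under a modeling error that tends to zero. The degradation in [3] concerns maximum likelihood, whereas this loss affects every learner.

These results favor restricting the orderings in a semi-supervised search, for example by temporal or causal knowledge, while leaving the edges free. They concern sample sizes only. The procedure in Figure 1 is not computationally efficient, its constants are large, and the constant in Theorem 5 is not explicit.

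Several questions remain open.

- With unrestricted orderings and a small modeling error, we place the number of labels between $d^{1/2-\kappa}$ and $O(d\log d)$. What is the true exponent?
- The two classes in Theorem 4 use different orderings. Does the lower bound persist if they must share one unknown ordering?
- The construction uses six parents per node. Is there a similar obstruction with fewer, and in particular for trees?
- Can the guarantee of Theorem 3 be attained in polynomial time for a fixed accuracy?
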